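# A Square-Root Rule for Bayesian Scheduling with Unknown Class Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-preemptive single machine scheduling of $m$ independent job classes whose processing time distributions are learned by Bayesian updating. The objective is the expected total completion time. An optimal policy uses the number of jobs in each class to decide how much to experiment. The shortest expected processing time rule (SEPT) ignores these numbers and can lose a factor of order $\sqrt m$. We ask how well a policy can do if it is not told the class sizes.

We show that the best possible performance guarantee is $\Theta(m^{1/3})$. This order is attained, for arbitrary priors with finite mean, by multiplying the SEPT index of the $k$th job of each class by $\sqrt k$. The lower bound holds for randomized policies, exponential processing times and identical gamma priors. If the class sizes are estimated within a factor $\eta$, the best guarantee is $\Theta(\min\{\sqrt\eta,m^{1/3}\})$. For one unknown class and a single job with known distribution, the best guarantee of a deterministic policy that is not told the class size is exactly $8/7$.

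## 1 Introduction

In Bayesian scheduling, each completed job gives information about the other jobs of its class. It can therefore pay to start a job that looks long, provided that enough jobs wait behind it to profit from what is learned. This is why optimal policies depend on the class sizes, and why SEPT is not optimal. Marbán, Rutten, and Vredeveld [7] bound the loss of SEPT in terms of the size of the unknown class.

SEPT has one advantage over an optimal policy: it can be run by a scheduler who sees only the first job of each queue. We study how much of its loss is unavoidable for such a scheduler. It turns out that a loss polynomial in the number of classes is unavoidable, but with a smaller exponent than that of SEPT.

**Problem definition.** There are $m\ge2$ classes $J^1,\dots,J^m$, and class $J^i$ has *size* $n_i\ge1$. All jobs are available at time zero and are processed on one machine without preemption. We minimize the expected sum of completion times. Without loss of generality, the machine never idles and the jobs $(i,1),\dots,(i,n_i)$ of $J^i$ are processed in this order.

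The processing times $X_{i,1},X_{i,2},\dots$ of $J^i$ are positive, and they are independent and identically distributed given a parameter $\vartheta_i$. This parameter is drawn from a known prior. Different classes are independent, and $p_i:=\mathbb E[X_{i,1}]$ is finite. Our upper bounds need no further distributional assumptions. The *posterior mean* of job $(i,k)$ is
$$M_{i,k}:=\mathbb E[X_{i,k}\mid X_{i,1},\dots,X_{i,k-1}].$$

Our lower bounds hold in the *exponential model* of [4, 7]. There, processing times are exponential with rate $\vartheta_i$. Either the class is *known*, so that $M_{i,k}=p_i$, or $\vartheta_i$ has a gamma prior with rate $\omega_i>0$ and shape $\alpha_i>1$, so that
$$M_{i,k}=\frac{\omega_i+X_{i,1}+\dots+X_{i,k-1}}{\alpha_i+k-2}. \tag{1}$$

A policy $\Pi$ chooses each job from the priors and the observations so far, possibly at random. We denote its expected cost by $\mathbb E[\Pi]$. We call $\Pi$ *size-oblivious* if it is not given $n_1,\dots,n_m$ and only sees which classes still contain a job. The benchmark $\mathbb E[\mathrm{OPT}]$ is the optimal cost over policies that do know the sizes. A policy has *performance guarantee* $\rho$ if $\mathbb E[\Pi]\le\rho\,\mathbb E[\mathrm{OPT}]$ on every instance.

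An *index rule* compares the next jobs of the nonempty classes and starts one of smallest index, with ties broken in any fixed way. SEPT has index $M_{i,k}$. The rule we propose, ROOT, has index
$$\sqrt k\,M_{i,k}.$$
Both rules are size-oblivious.

**Related work.** With known distributions, SEPT is optimal [12]. Bayesian scheduling goes back to Gittins and Glazebrook [3]. Hamada and Glazebrook [4] solve the exponential model by allocation indices that depend on the numbers of remaining jobs. For an unknown class $J^A$ and a known class $J^B$, Burnetas and Katehakis [2] show that an optimal policy does not need the size $n_B$. Our question concerns the sizes that it does need.

For these two classes and $n_B=1$, it is shown in [7] that SEPT has guarantee $5/4$ and is asymptotically optimal as $n_A\to\infty$. For arbitrary sizes of two classes, its tight guarantee is $2$ [8, 9]. (The updating rule is called $\ell$-SEPT in [9].) We recall that the same authors also obtained an upper bound of $m$ and a lower bound of $1+\sqrt{m-1}$ for this rule with $m$ classes. We have no precise reference for this and do not use it. Merlis et al. [10] study additive regret for exponential job types without a prior.

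Lassota, Lindermayr, Megow, and Schlöter [5] study hidden successors in an adversarial, weighted and preemptive model. For $m$ chains, they show that round robin is $m$-competitive and that a linear loss is unavoidable. Their lower bound hides a valuable job behind one of many identical jobs, and ours adapts this idea. They also show that weighted round robin is $4$-competitive when the chain weights are known. For adaptive weight predictions, they obtain a bound linear in the distortion. A square-root dependence on distortion is known for Smith's rule with predicted processing times; see Ayalon and Cohen [1]. We know of no earlier study of the best size-oblivious policy in the Bayesian model, and of no guarantee sublinear in $m$ for such a policy in the literature.

**Our contribution.** We show that ROOT has performance guarantee $20\,m^{1/3}$ (Theorem 1), and that no size-oblivious policy has guarantee $m^{1/3}/6$ (Theorem 3). The square root matters. Among the indices $k^\beta M_{i,k}$ with $0\le\beta\le1$, which include SEPT, only $\beta=1/2$ gives the order $m^{1/3}$ (Proposition 1).

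We also determine the value of approximate sizes. Positive estimates $\nu_1,\dots,\nu_m$ have *distortion*
$$\eta:=\frac{\max_i n_i/\nu_i}{\min_i n_i/\nu_i}.$$
A single policy, which is given the estimates but not $\eta$, has guarantee $O(\min\{\sqrt\eta,m^{1/3}\})$ (Theorem 2). This is optimal up to a constant factor for all $\eta$ and $m$ (Theorem 3).

Because of their constants, these bounds are of interest for large $m$. For one unknown and one known class we give separate, sharp results (Theorem 4). Moving the threshold at which SEPT leaves the unknown class improves the guarantee from $5/4$ to $8/7$ when $n_B=1$, and from $2$ to $(1+\sqrt5)/2$ in general. The first value is optimal among deterministic size-oblivious policies, and the second among these threshold rules.

Section 2 expresses costs through posterior means and bounds the optimum. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 treats two classes.

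## 2 Formulation in terms of posterior means

The value $M_{i,k}$ is the conditional expectation of $\mathbb E[X_{i,1}\mid\vartheta_i]$ given the first $k-1$ observations of $J^i$. Hence $M_{i,1},M_{i,2},\dots$ is a positive martingale with $M_{i,1}=p_i$. We write
$$W_{i,k}:=\sum_{h=1}^kM_{i,h},\qquad T_i:=W_{i,n_i},\qquad V_{i,k}:=\frac{W_{i,k}}{n_i},\qquad D:=\sum_{i=1}^m\frac{n_i(n_i+1)}2\,p_i,$$
with $W_{i,0}=0$. For a job $x=(b,k)$ we abbreviate $M_x$, $W_x$ and $V_x$. The sum $\sum_{x,a}$ runs over all jobs $x=(b,k)$ and all classes $a\ne b$. Given a policy, let $\ell(a,x)$ be the number of jobs of $J^a$ that it processes before $x$.

**Lemma 1.** *For every policy $\Pi$,*
$$\mathbb E[\Pi]=D+\sum_{x,a}\mathbb E\big[W_{a,\ell(a,x)}\big].$$

*Proof.* The jobs of its own class contribute $kp_b$ to the expected completion time of $x=(b,k)$. These terms sum to $D$.

For $a\neq b$, consider the event that $(a,l)$ precedes $x$. It is determined by $X_{a,1},\dots,X_{a,l-1}$, the processing times of the other classes, and the random choices of $\Pi$. Given these data, $X_{a,l}$ has mean $M_{a,l}$. Summing over $l$ proves the claim. $\square$

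Thus $D$ is paid by every policy, and $W_{a,\ell(a,x)}$ measures the delay that class $J^a$ causes to job $x$. The next two lemmas compare such delays with the optimum.

**Lemma 2.** *For every class $J^a$ and every $r\ge0$,*
$$\mathbb E\min\{T_a,n_ar\}\le2\sum_{l=1}^{n_a}\mathbb E\min\{V_{a,l},r\}.$$

*Proof.* We omit the class index. Put $w=nr$ and $f(l)=\mathbb E\min\{W_l,w\}$. Given $X_1,\dots,X_{l-1}$, the value $W_l$ is fixed and $M_{l+1}$ has mean $M_l$. Jensen's inequality therefore gives
$$
\begin{aligned}
f(l+1)-f(l)&=\mathbb E\min\{M_{l+1},(w-W_l)^+\}\le\mathbb E\min\{M_l,(w-W_l)^+\}\\
&\le\mathbb E\min\{M_l,(w-W_{l-1})^+\}=f(l)-f(l-1).
\end{aligned}
$$
So $f$ is concave with $f(0)=0$, and $f(l)\ge lf(n)/n$ for $l\le n$. Consequently,
$$\sum_{l=1}^n\mathbb E\min\{V_l,r\}=\frac1n\sum_{l=1}^nf(l)\ge\frac{f(n)}2.\qquad\square$$

**Lemma 3.** *For every $\lambda>0$,*
$$\Gamma(\lambda):=\sum_{x,a}\mathbb E\min\{T_a,\lambda n_aV_x\}\le2\sqrt\lambda\,\big(2\,\mathbb E[\mathrm{OPT}]-D\big).$$

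*Proof.* Write $x\not\sim y$ if the jobs $x$ and $y$ belong to different classes. Sums over such pairs are over ordered pairs.

For $l\le n_a$ we have $W_{a,l}\ge\sum_{h\le l}V_{a,h}$, since each term is at most $W_{a,l}/n_a$. In Lemma 1, a job $y$ therefore contributes at least $V_y$ for each later job of another class. Of any two jobs, one comes first. Hence
$$\mathbb E[\mathrm{OPT}]\ge D+\frac12\sum_{x\not\sim y}\mathbb E\min\{V_x,V_y\}. \tag{2}$$

Let $G(r):=\sum_x\Pr[V_x>r]$, and expand $\int_0^\infty G^2$ into the terms $\int_0^\infty\Pr[V_x>r]\Pr[V_y>r]\,dr$. If $x\not\sim y$, such a term equals $\mathbb E\min\{V_x,V_y\}$ by independence. If $x=(i,k)$ and $y=(i,l)$, it is at most $\min\{\mathbb EV_x,\mathbb EV_y\}=\min\{k,l\}\,p_i/n_i$. Moreover,
$$\frac1{n_i}\sum_{k,l=1}^{n_i}\min\{k,l\}=\frac{(n_i+1)(2n_i+1)}6\le\frac{n_i(n_i+1)}2 .$$
The terms within classes thus sum to at most $D$, and (2) yields
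$$\int_0^\infty G(r)^2\,dr\le2\,\mathbb E[\mathrm{OPT}]-D. \tag{3}$$

Now condition on $V_x$, which is independent of $J^a$, and apply Lemma 2 with $r=\lambda V_x$. Together with the Cauchy–Schwarz inequality, this gives
$$\Gamma(\lambda)\le2\sum_{x\not\sim y}\mathbb E\min\{V_y,\lambda V_x\}\le2\int_0^\infty G(r)\,G(r/\lambda)\,dr\le2\sqrt\lambda\int_0^\infty G(r)^2\,dr.$$
The claim follows from (3). $\square$

## 3 Performance guarantees

### 3.1 No information on the class sizes

Under ROOT, a class is held back when one of its indices is large. The next lemma bounds the probability of this in terms of the prior mean and the accumulated work $W$. Its proof is the stopping argument behind Lenglart's domination inequality [6].

**Lemma 4.** *For every job $(b,k)$ and all $\delta,\gamma,t>0$,*
$$\Pr\Big[\max_{h\le k}\,(\delta+\gamma h)M_{b,h}>t\Big]\le\frac{\delta p_b+2\,\mathbb E\min\{\gamma W_{b,k},t\}}t .$$

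*Proof.* We omit the class index. Define
$$Y_h:=(\delta+\gamma h)M_h-\gamma W_h=(\delta+\gamma(h-1))M_h-\gamma W_{h-1}.$$
Comparing the second expression for $Y_{h+1}$ with the first for $Y_h$ shows that $Y$ is a martingale. It starts at $Y_1=\delta p$.

Let $\tau$ be the first $h\le k$ with $(\delta+\gamma h)M_h>t$ or $\gamma W_h>t$, and let $\tau=k$ if there is none. Put $U:=Y_\tau+\min\{\gamma W_k,t\}$. Since $\gamma W_{\tau-1}\le\min\{\gamma W_k,t\}$, the second expression for $Y_\tau$ gives $U\ge0$. If the maximum in the lemma exceeds $t$ and $\gamma W_k\le t$, the first expression gives $U\ge(\delta+\gamma\tau)M_\tau>t$.

The probability in question is therefore at most
$$\frac{\mathbb E[U]}t+\Pr[\gamma W_k>t].$$
By optional stopping, $\mathbb E[U]=\delta p+\mathbb E\min\{\gamma W_k,t\}$. Finally, $\Pr[\gamma W_k>t]\le\mathbb E\min\{\gamma W_k,t\}/t$. $\square$

**Theorem 1.** *For $m$ independent classes with finite means and arbitrary sizes,*
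$$\mathbb E[\mathrm{ROOT}]\le20\,m^{1/3}\,\mathbb E[\mathrm{OPT}].$$

*Proof.* Fix a job $x=(b,k)$ and a class $a\ne b$, and let $Z_x:=\max_{h\le k}\sqrt h\,M_{b,h}$. Until $x$ is started, the next job of $J^b$ has index at most $Z_x$. So every job $(a,l)$ that precedes $x$ satisfies $M_{a,l}\le Z_x/\sqrt l$. Since $\sum_{l\le n_a}l^{-1/2}\le2\sqrt{n_a}$, we obtain
$$W_{a,\ell(a,x)}\le\min\{T_a,\,2\sqrt{n_a}\,Z_x\}. \tag{4}$$

The variable $T_a$ is independent of class $J^b$, so we may condition on $T_a=c>0$. We have
$$\mathbb E\min\{c,2\sqrt{n_a}\,Z_x\}=\int_0^1c\,\Pr\big[2\sqrt{n_a}\,Z_x>cu\big]\,du .$$
Let $\zeta>0$ be a constant to be chosen later. For $u\in(0,1)$, apply Lemma 4 with
$$t=cu,\qquad\delta=\zeta n_bu^{1/3},\qquad\gamma=n_a/\delta .$$
As $\delta+\gamma h\ge2\sqrt{n_ah}$ for all $h$, this gives
$$c\,\Pr\big[2\sqrt{n_a}\,Z_x>cu\big]\le\zeta n_bp_b\,u^{-2/3}+2\,\mathbb E\min\Big\{c,\ \frac{n_aV_x}{\zeta u^{4/3}}\Big\}.$$

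We integrate over $u$, take the expectation over $T_a$, and sum over $x$ and $a$. By Lemma 1 and (4),
$$\mathbb E[\mathrm{ROOT}]\le D+3\zeta(m-1)\sum_bn_b^2p_b+2\int_0^1\Gamma\big(\zeta^{-1}u^{-4/3}\big)\,du .$$
Using $\sum_bn_b^2p_b\le2D$, Lemma 3, and $\int_0^1u^{-2/3}du=3$, we find
$$\mathbb E[\mathrm{ROOT}]\le D+6\zeta(m-1)D+12\,\zeta^{-1/2}\big(2\,\mathbb E[\mathrm{OPT}]-D\big).$$
Choose $\zeta=(2/(m-1))^{2/3}$, so that $6\zeta(m-1)=12\,\zeta^{-1/2}$. Since $D\le\mathbb E[\mathrm{OPT}]$, the performance ratio is at most
$$1+24\Big(\frac{m-1}2\Big)^{1/3}\le1+19.05\,m^{1/3}\le20\,m^{1/3},$$
where the last step uses $m\ge2$. $\square$

### 3.2 Estimated class sizes

Given estimates $\nu_i$, let PROP be the index rule with index $W_{i,k}/\nu_i$. It is a non-preemptive version of weighted round robin. We combine it with ROOT by a non-preemptive version of the time-sharing technique of [11, 5].

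**Theorem 2.** *For $m$ independent classes with finite means and estimates of distortion $\eta$, PROP has performance guarantee $4\sqrt\eta$. Moreover, there is a policy that uses the estimates, but neither the sizes nor $\eta$, and has guarantee $\min\{8\sqrt\eta,\,40\,m^{1/3}\}$.*

*Proof.* If PROP processes $(a,l)$ before $x=(b,k)$, then $W_{a,l}/\nu_a\le W_{b,h}/\nu_b\le W_x/\nu_b$ for some $h\le k$. Hence $W_{a,l}\le(\nu_an_b/\nu_b)V_x\le\eta n_aV_x$. By Lemmas 1 and 3,
$$\mathbb E[\mathrm{PROP}]\le D+\Gamma(\eta)\le4\sqrt\eta\,\mathbb E[\mathrm{OPT}].$$

For the second claim, define the *nominal completion time* of a job $x$ in a schedule as the sum of $M_y$ over all jobs $y$ up to and including $x$. By Lemma 1, the cost of a policy is the expected sum of its nominal completion times.

The combined policy simulates ROOT and PROP. In each step it advances the simulation whose next job has the smaller nominal completion time in that simulation. It processes this job, unless it has already done so. Every job completed in a simulation has then really been processed. So the next job of each simulation and its nominal completion time can be computed from the observations.

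Let $c_x$ be the smaller of the two simulated nominal completion times of $x$. When $x$ is processed, every job processed so far has nominal completion time at most $c_x$ in one of the simulations. The posterior means of these jobs, including $x$, therefore sum to at most $2c_x$. The combined policy thus costs at most $2\min\{\mathbb E[\mathrm{ROOT}],\mathbb E[\mathrm{PROP}]\}$, and Theorem 1 completes the proof. $\square$

## 4 Lower bounds

We use the priors from the tight example in [7, Section 4.1]. Call a class *diffuse with mean $p$* if it has a gamma prior with $\alpha=1+\epsilon$ and $\omega=\epsilon p$. We always let $\epsilon\downarrow0$ with all other data fixed. The first job of a diffuse class has posterior mean $p$, but its later jobs will very likely look short.

**Lemma 5.** *Suppose that every class is diffuse or known. Put $q_a=p_a$ if $J^a$ is diffuse and $q_a=n_ap_a$ if it is known. For every numbering of the classes,*
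$$\limsup_{\epsilon\downarrow0}\mathbb E[\mathrm{OPT}]\le D+\sum_{a<b}q_an_b .$$

*Proof.* In a diffuse class, every processing time satisfies $\Pr[X>t]=(\omega/(\omega+t))^\alpha\to0$ for all $t>0$. By (1), $M_k\to0$ in probability for each $k\ge2$.

Fix $\xi>0$ and process the classes in the given order, with one exception. A diffuse class $J^b$ is abandoned as soon as its next job $(b,k)$ has $k\ge2$ and $M_{b,k}>\xi$. Abandoned jobs are processed at the very end. The event $E_b$ that $J^b$ is abandoned depends only on $J^b$, and $\Pr[E_b]\to0$.

Let $x\in J^b$. Outside $E_b$, the delay $W_{a,\ell(a,x)}$ is zero for $a>b$ and at most $q_a+n_a\xi$ for $a<b$. On $E_b$ it is at most $T_a$, which by independence contributes $\Pr[E_b]\,n_ap_a\to0$. Apply Lemma 1, let $\epsilon\downarrow0$, and then let $\xi\downarrow0$. $\square$

**Theorem 3.** *Let $m\ge2$ and $\eta\ge1$. No policy, even a randomized one, that is given only estimates of distortion at most $\eta$ in place of the sizes has performance guarantee*
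$$\tfrac16\min\{\sqrt\eta,\,m^{1/3}\}.$$
*In particular, no size-oblivious policy has guarantee $m^{1/3}/6$. Both statements hold in the exponential model with identical priors.*

*Proof.* Put $n=\lfloor\min\{\eta,m^{2/3}\}\rfloor$ and $j=\lceil m/\sqrt n\,\rceil\le m$. Let all classes be diffuse with mean $1$. A uniformly random set of $j$ classes receives $n$ jobs each, and every other class receives one job. All estimates equal $1$, so their distortion is at most $\eta$.

Fix a policy, and let $i_t$ be the $t$th class that it starts. Before a class is started, the policy sees only that it is nonempty. Even given the sizes of the classes started so far, the remaining sizes are uniformly arranged among the other classes. Hence $(n_{i_1},\dots,n_{i_m})$ is a uniformly random arrangement of the sizes, and $\mathbb E[n_{i_t}]\ge jn/m$.

Every job of class $i_t$ is preceded by the first jobs of $t-1$ other classes, each with posterior mean $1$. Also, $D\ge\sum_in_i$. By Lemma 1, the cost of the policy, averaged over the random set, is at least
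$$\sum_{t=1}^mt\,\mathbb E[n_{i_t}]\ge\frac{(m+1)jn}2. \tag{5}$$

By symmetry, $\mathbb E[\mathrm{OPT}]$ does not depend on the random set. Lemma 5, with the $j$ chosen classes first, gives
$$\limsup_{\epsilon\downarrow0}\mathbb E[\mathrm{OPT}]\le\frac{jn(n+1)}2+\frac{nj(j-1)}2+\sum_{t=j+1}^mt\le\frac{jn(n+j)+m(m+1)}2. \tag{6}$$
Since $1\le n\le m/\sqrt n$, we have $n+j\le3m/\sqrt n$. The bound in (6) divided by the bound in (5) is therefore
$$\frac{n+j}{m+1}+\frac m{jn}\le\frac4{\sqrt n}.$$
Finally, $n\ge\frac12\min\{\eta,m^{2/3}\}$ and $4\sqrt2<6$. So for small $\epsilon$, some choice of the set violates the stated guarantee. The claim for size-oblivious policies is the case $\eta=m^{2/3}$. $\square$

**Corollary 1.** *The best performance guarantee of a size-oblivious policy for $m$ independent classes is $\Theta(m^{1/3})$. With estimates of distortion at most $\eta$, it is $\Theta(\min\{\sqrt\eta,m^{1/3}\})$. This holds both for general priors with finite means and in the exponential model.*

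We next show that the exponent in ROOT is forced. The case $\beta=0$ below is the lower bound of order $\sqrt m$ for SEPT mentioned in the introduction.

**Proposition 1.** *For $0\le\beta\le1$, the rule with index $k^\beta M_{i,k}$ has worst-case ratio*
$$\Omega\big(m^{\max\{\beta,1-\beta\}/(2-\beta)}\big)$$
*in the exponential model. The exponent exceeds $1/3$ unless $\beta=1/2$.*

*Proof.* First take $\lfloor m/2\rfloor$ diffuse classes, each with mean $2$ and $m$ jobs. Let the other classes be known, each with $K=\lceil m^{1/(2-\beta)}\rceil\le m$ jobs of mean $K^{-\beta}$. All known jobs have index at most $1$, so the rule processes them first. Its cost is $\Omega(m^3K^{1-\beta})$. Lemma 5, with the diffuse classes first, bounds the optimum for small $\epsilon$ by $O(m^3+m^2K^{2-\beta})=O(m^3)$. The ratio is $\Omega(m^{(1-\beta)/(2-\beta)})$.

Now let $\beta>0$ and let all classes be known. One class has $n=\lceil m^{2/(2-\beta)}\rceil$ jobs of mean $1$. Each other class has one job of mean $(n/2)^\beta$. At least $n/2$ jobs of the large class wait for all single jobs, so the cost is $\Omega(mn^{1+\beta})$. Processing the large class first costs $O(n^2+mn+m^2n^\beta)=O(n^2)$. The ratio is $\Omega(m^{\beta/(2-\beta)})$. $\square$

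## 5 One unknown and one known class

We return to the two classes of [7], but allow any prior with finite mean for $J^A$. The distribution of $J^B$ is known, and we scale time so that $p_B=1$. Write $n=n_A$ and $N=n_B$, and omit the index $A$ from $M$ and $W$.

For $s\ge1$, the *threshold rule* $\mathrm{THR}_s$ processes jobs of $J^A$ as long as their posterior mean is at most $s$. It then processes all of $J^B$, followed by the rest of $J^A$. It is size-oblivious, and $\mathrm{THR}_1$ is SEPT.

**Lemma 6.** *Let $\rho\ge1$ and $d(h,z):=\frac12\big(zh(h+1)+N(N+1)\big)$. Suppose that for all integers $h\ge1$,*
$$Nh\le\rho Ns+(\rho-1)\,d(h,s)\qquad\text{and}\qquad Nhs\le\rho Nh+(\rho-1)\,d(h,s). \tag{7}$$
*Then $\mathbb E[\mathrm{THR}_s]\le\rho\,\mathbb E[\mathrm{OPT}]$ for this $N$, all $n$, and all priors with finite mean.*

*Proof.* Fix any policy $\Pi$. Let $\mathcal F_k$ be generated by the first $k$ processing times of $J^A$, all processing times of $J^B$, and the random choices of $\Pi$. The number $\tau_t$ of jobs of $J^A$ that $\Pi$ processes before job $(B,t)$ is a stopping time. So is the number $\sigma$ of jobs of $J^A$ that $\mathrm{THR}_s$ processes before $J^B$.

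With $c(\tau):=\mathbb E[W_\tau+n-\tau]$, Lemma 1 reads
$$\mathbb E[\Pi]=D+\sum_{t=1}^Nc(\tau_t),\qquad\mathbb E[\mathrm{THR}_s]=D+Nc(\sigma).$$
By averaging over $t$, it suffices to show for every stopping time $\tau\le n$ that
$$Nc(\sigma)\le\rho Nc(\tau)+(\rho-1)D. \tag{8}$$

Put $\kappa=\min\{\sigma,\tau\}$, $h=n-\kappa$ and $z=M_{\kappa+1}$. Given $\mathcal F_\kappa$, each of the last $h$ posterior means has expectation $z$. Hence
$$
\begin{aligned}
D&\ge\mathbb E[d(h,z)],\\
c(\tau)&\ge\mathbb E[W_\kappa]+\mathbb E[h;\,\sigma=\tau]+\mathbb E[z;\,\sigma<\tau]+\mathbb E[h;\,\tau<\sigma],\\
c(\sigma)&\le\mathbb E[W_\kappa]+\mathbb E[h;\,\sigma=\tau]+\mathbb E[h;\,\sigma<\tau]+\mathbb E[hz;\,\tau<\sigma].
\end{aligned}
$$
For the last line, note that $M_{\sigma+1}>s\ge1$ whenever $\sigma<n$. Thus $n-\sigma\le\mathbb E[W_n-W_\sigma\mid\mathcal F_\sigma]$. The contribution of the event $\tau<\sigma$ beyond $W_\kappa$ is therefore at most $\mathbb E[W_n-W_\kappa;\,\tau<\sigma]=\mathbb E[hz;\,\tau<\sigma]$.

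If $\sigma<\tau$, then $h\ge1$ and $z>s$. The first inequality of (7) gives $Nh\le\rho Nz+(\rho-1)d(h,z)$.

If $\tau<\sigma$, then $h\ge1$ and $z\le s$. Here $Nhz\le\rho Nh+(\rho-1)d(h,z)$, because this inequality is affine in $z$ and holds at $z=0$ and, by (7), at $z=s$.

The remaining terms of $c(\sigma)$ and $c(\tau)$ agree, so taking expectations gives (8). $\square$

**Theorem 4.** *Consider one class with an arbitrary prior of finite mean and one known class. Let $\varphi=(1+\sqrt5)/2$.*

*(a) If $n_B=1$, then $\mathrm{THR}_{3/2}$ has performance guarantee $8/7$. No deterministic policy that is not told $n_A$ has a smaller guarantee.*

*(b) For arbitrary $n_B$, the rule $\mathrm{THR}_{\varphi^2}$ has performance guarantee $\varphi$. No rule $\mathrm{THR}_s$ with a fixed $s$ has a smaller guarantee.*

*Both lower bounds hold in the exponential model.*

*Proof.* (a) For $N=1$, $s=3/2$ and $\rho=8/7$, the inequalities (7) become
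$$(h-4)(3h-13)\ge0\qquad\text{and}\qquad(h-1)(3h-4)\ge0.$$
Both hold for all integers $h$.

For the lower bound, let $J^A$ be diffuse with mean $3/2$. The first decision of the policy does not depend on $n$. If it starts with $J^A$, take $n=1$. It then pays $4$, while the other order costs $7/2$. If it starts with $J^B$, take $n=4$. It then pays $20$, while Lemma 5 bounds the optimum by $35/2+o(1)$ as $\epsilon\downarrow0$. In both cases the ratio is at least $8/7-o(1)$.

(b) For $s=\varphi^2$ and $\rho=\varphi$,
$$(\rho-1)\,d(h,s)\ge(\varphi-1)\frac{\varphi^2h^2+N^2}2\ge(\varphi-1)\varphi\,Nh=Nh.$$
Since $\varphi^2=\varphi+1$, both inequalities of (7) follow.

For the lower bound, fix $s$, put $N=\lceil\sqrt s\,n\rceil$, and let $n$ be large. If $J^A$ is known with mean $s$, the rule pays $D+snN$, while processing $J^B$ first costs $D+nN$. As $D\sim sn^2$, the ratio tends to $\sqrt s$.

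If $J^A$ is diffuse with mean $p>s$, the rule pays $D+nN$, while Lemma 5 bounds the limiting optimum by $D+pN$. Letting $\epsilon\downarrow0$, then $p\downarrow s$, and then $n\to\infty$ gives the lower bound $1+1/\sqrt s$. Finally, $\max\{\sqrt s,\,1+1/\sqrt s\}\ge\varphi$. $\square$

## 6 Concluding remarks

The loss of SEPT has two sources. A factor of order $m^{1/3}$ arises because the rule cannot tell which classes are large enough to deserve an early experiment. Every size-oblivious policy shares this loss. The further loss, up to at least order $\sqrt m$, arises because classes with a slightly smaller mean can keep the others from being tried at all. Raising the index of a class with the square root of the number of jobs served removes this second effect, up to a constant factor.

We have not optimized the constants $1/6$ and $20$, and the best constant in front of $m^{1/3}$ remains open. For one unknown and one known class with arbitrary $n_B$, we also do not know the best guarantee over all size-oblivious policies. By Theorem 4, its value for deterministic policies lies between $8/7$ and $\varphi$.
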